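\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{imptheorem}[theorem]{Imported Theorem}
\newtheorem{alg}{Algorithm}
\numberwithin{equation}{section}

\renewcommand{\vec}{\mathbf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ch}{\widehat{\vec{c}}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A $\sqrt{n}$ barrier for one-step $k$-means coresets\\ with variance-scaled error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

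\begin{abstract}
One step of the $k$-means algorithm (Lloyd's algorithm) on $n$ points in $\R^d$ can be approximated from a small uniform sample. Chen et al.\ showed that, if every cluster has at least $n/K$ points, then $O(K/\gamma^2+K\log k)$ samples give mean squared error $\gamma^2\phi$, where $\phi$ is the within-cluster variance. They suggested that coresets or dimension reduction might do better. We determine how small such summaries can be in the worst case, for $k\ge3$, $d\ge5$, $K\ge4k$, $\gamma\le1/30$ and $n\ge(Kkd/\gamma^2)^2$. A positively weighted point set that gives this guarantee for all initial centers meeting the size condition needs $\Theta(\sqrt{Kkdn}/\gamma)$ points. The bound is tight up to an absolute constant, and contrasts with coresets for the $k$-means cost, whose size does not depend on $n$. For data with $B\ge10\log_2n$ bits per coordinate, an arbitrary sketch needs $\Omega(Kkd^2B/\gamma^2)$ bits to serve all such centers, and $\Omega(KdB/\gamma^2)$ bits or qubits to serve one choice revealed afterwards. These two bounds are tight up to logarithmic factors that do not involve $n$. In all three settings the upper bound is attained by uniform sampling.
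\end{abstract}

\section{Introduction}

Given data $\vec v_1,\ldots,\vec v_n\in\R^d$, the $k$-means problem asks for centers $\vec c=(\vec c_1,\ldots,\vec c_k)$ of small cost
\[
\LL(\vec c)=\frac1n\sum_{i\in[n]}\min_{j\in[k]}\|\vec v_i-\vec c_j\|^2 .
\]
A step of the $k$-means algorithm \cite{Llo82} starts from centers $\vec c^0$ and splits $[n]$ into clusters $C_1^0,\ldots,C_k^0$ according to the nearest center. It then moves the $j$-th center to the mean $\vec c_j$ of its cluster. The within-cluster variance
\[
\phi=\frac1n\sum_{j\in[k]}\sum_{i\in C_j^0}\|\vec v_i-\vec c_j\|^2
\]
lies between the new and the old cost: $\LL(\vec c)\le\phi\le\LL(\vec c^0)$.

We study how much of the data must be kept in order to approximate this step, when the data is compressed before $\vec c^0$ is known. Error is measured against $\phi$, as in \cite{CRS25}.

\begin{definition}\label{def:acc}
The centers $\vec c^0$ are \emph{$K$-balanced} if $|C_j^0|\ge n/K$ for all $j$. An output $\ch$ is \emph{$\gamma$-accurate}, respectively \emph{weakly $\gamma$-accurate}, if
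\[
\frac1n\sum_{j\in[k]}|C_j^0|\,\|\vec c_j-\ch_j\|^2\le\gamma^2\phi,
\qquad\text{respectively}\qquad
\max_{j\in[k]}\|\vec c_j-\ch_j\|^2\le\gamma^2K\phi .
\]
\end{definition}

For $K$-balanced centers, accuracy implies weak accuracy. Our upper bounds give the former, and our lower bounds assume only the latter.

\subsection{Prior Work}

Chen et al.\ \cite[Theorem 2.1]{CRS25} proved that, for fixed $K$-balanced centers, a $k$-means step on
\begin{equation}\label{eqn:batch}
O\big(K/\gamma^2+K\log k\big)\quad\text{uniform samples}
\end{equation}
is $\gamma$-accurate with probability at least $2/3$. For $K=\Theta(k)$ and maximum error $\varepsilon=\gamma\sqrt{K\phi}$, the main term is $k^2\phi/\varepsilon^2$. Their outlook names coresets and dimension reduction as possible ways to obtain one-step guarantees more cheaply. Cornelissen, Doriguello, Luongo and Tang \cite{CDLT25} proved that a classical algorithm must read $\Omega(\min\{kd\phi/\varepsilon^2,nd\})$ entries of the data. This is a factor $k$ below the number of entries in the sample. Being a query bound, it also places no restriction on a summary computed from the whole data set.

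Summaries that preserve the \emph{cost} are well understood. There are coresets of size independent of $n$ and $d$ \cite{FSS20}; see \cite{CLSS22,HHLX26} for lower bounds and \cite{CK26} for the role of uniform sampling. Zhu et al.\ \cite{ZTHH24} bound the number of bits in a sketch of the cost. Running the $k$-means algorithm on a coreset is an established technique \cite{FS06}. However, preserving the cost does not guarantee that the iterates are preserved, and we know of no earlier size bounds for summaries satisfying Definition~\ref{def:acc} other than \eqref{eqn:batch}.

The closest notion in geometry is the \emph{sensitive approximation} \cite{BCM99,HS11}. This is a subset that estimates the mass $\mu$ of every range with error $O(\eta\sqrt\mu+\eta^2)$, and its size is independent of $n$. Our coreset lower bound shows that one-step accuracy forces a similar estimate without the additive term $\eta^2$.

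\subsection{Outline and Contributions}

Our bounds are stated in terms of
\[
N=\frac{Kkd}{\gamma^2}.
\]
The lower bounds in our theorems are for worst-case data, and use the following range of parameters.

\begin{assumption}\label{asm}
$k\ge3$, $d\ge5$, $K\ge4k$, $0<\gamma\le1/30$, and $n\ge N$.
\end{assumption}

\paragraph{1. Coresets:} A one-step coreset is a positively weighted set on which the $k$-means step is accurate for all $K$-balanced centers. Such a set can be reused across iterations, where later centers depend on the coreset itself. Our main result is that it needs $\Omega(\sqrt{Nn})$ points, even if they may be placed anywhere in $\R^d$ (Theorem~\ref{thm:lower}). For $n\ge N^2$, an unweighted uniform sample matches this bound up to an absolute constant (Corollary~\ref{cor:tight}).

\paragraph{2. General Sketches:} Suppose the coordinates have $B\ge10\log_2n$ bits, so that one point occupies $dB$ bits. A classical or quantum sketch that serves a single choice of centers needs the space of $\Omega(K/\gamma^2)$ points (Theorem~\ref{thm:each}). So when $\gamma^{-2}\ge\log k$, no importance sampling or dimension reduction done in advance stores asymptotically less than the batch \eqref{eqn:batch}. Serving all centers takes the space of $\Omega(N)$ points, and medians of uniform batches achieve $O(N\log(K/\gamma))$ (Theorem~\ref{thm:all}). The factor $\sqrt n$ is therefore specific to coresets. Table~\ref{tab} collects these bounds.

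\paragraph{3. The Role of $\phi$:} Fix $k,d,K,\gamma$. If the error is measured against $\LL(\vec c^0)$, $\phi$, or $\LL(\vec c)$, then the optimal coreset size is $\Theta(1)$, $\Theta(\sqrt n)$, or $\Theta(n)$, respectively (Appendix~\ref{sec:scales}). In the last case, even a sketch for a single choice of centers must be as large as the data, up to a constant factor.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Summary & Centers served & Lower bound & Uniform sampling\\
\midrule
Any sketch & one choice & $\Omega(K/\gamma^2)$ & $O(K/\gamma^2+K\log k)$ \cite{CRS25}\\
Any sketch & all & $\Omega(Kkd/\gamma^2)$ & $O(Kkd\log(K/\gamma)/\gamma^2)$\\
Coreset & all & $\Omega(\sqrt{Kkdn}/\gamma)$ & $O(\sqrt{Kkdn}/\gamma)$ if $n\ge N^2$\\
\bottomrule
\end{tabular}
\caption{Summary sizes for $K$-balanced centers under Assumption~\ref{asm}. Coresets are measured in points, and sketches in units of $dB$ bits with $B\ge10\log_2n$. Entries without a citation are proved here.}
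\label{tab}
\end{table}

\subsection{Where the square root comes from}

One misplaced point at unit distance adds only $1/n$ to $\phi$, so it raises the permitted error to about $1/\sqrt n$. In a coreset of $m$ points, the same point can move a center by $1/m$.

\begin{example}
Let $k=d=2$ and $K=3$, and let $n\ge6$ be even. Take the points $\pm(\frac12+y^2,y)$ for $y=r,2r,\ldots,nr/2$, where $r$ is tiny. They form two short convex arcs at distance about $1$. We omit terms that vanish with $r$.

Consider a weighted subset of $m$ data points. By symmetry, assume that the right arc carries at least half of the weight. The tangent at the heaviest point of that arc, shifted slightly to the right, groups this one point with the left arc. Choose $\vec c^0$ to have this line as its bisector. Then $\phi\le1/n$, and the true left center is within $2/n$ of the left arc. The weighted left center is at least $1/(m+1)$ away from the arc. Weak accuracy requires $1/(m+1)\le2/n+\gamma\sqrt{3/n}$, so $m=\Omega(\sqrt n)$.
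\end{example}

To reach the tight bound we will misplace $\Theta(kd)$ heavy points at once. We must also handle coreset points that are not data points, and which could be hidden inside the convex hull of an arc.

\subsection{Notation and conventions}

Norms are Euclidean, $\log$ is the natural logarithm, and all implied constants are absolute. We always take $n\ge K\ge k\ge2$ and $0<\gamma\le1$. The \emph{cell} of a center is the set of points of $\R^d$ nearest to it, with ties going to the smallest index. A \emph{possible cluster} is a set that equals $C_j^0$ for some $\vec c^0$ and $j$. It is cut out of the data by $k-1$ halfspaces. Results quoted from the literature are stated in Appendix~\ref{sec:facts}.

\section{One-step coresets}

Let $S\subset\R^d$ be a finite set with positive weights. The $k$-means step on $S$ returns the weighted mean $\ch_j$ of the points of $S$ in the cell of $\vec c_j^0$. If there are none, it returns $\vec c_j^0$. We call $S$ a \emph{(weak) one-step coreset} if this output is (weakly) $\gamma$-accurate for every $K$-balanced $\vec c^0$.

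\begin{alg}[Uniform coreset]\label{alg:coreset}
Given $0<b\le n$, keep each data point independently with probability $b/n$, and give each kept point weight $1$.
\end{alg}

\subsection{Main results}

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{asm}, there is a data set for which every weak one-step coreset has at least $\sqrt{Nn}/1000$ points.
\end{theorem}

\begin{theorem}\label{thm:upper}
There is an absolute constant $A$ such that, if
\[
b^2\log(en/b)\ge A\,Nn\log n,
\]
then on every data set Algorithm~\ref{alg:coreset} returns a one-step coreset with probability at least $1-1/n$.
\end{theorem}

\begin{corollary}\label{cor:tight}
Suppose Assumption~\ref{asm} holds and $n\ge N^2$. Then the worst-case size of a smallest one-step coreset is $\Theta(\sqrt{Kkdn}/\gamma)$. The same holds for weak one-step coresets.
\end{corollary}

\subsection{Core construction}\label{sec:core}

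All the lower bounds use one construction. A cluster sits at the origin, and the remaining data forms a tiny cloud at distance $1$. By choosing the initial centers, we can transfer prescribed parts of the cloud to the cluster at the origin. The first coordinate of $\vec c_1$ then counts the transferred points.

Suppose Assumption~\ref{asm} holds, and put $a=\lceil n/K\rceil$, $g=\lfloor(k-1)/2\rfloor$ and $s=d-3$. Then
\begin{equation}\label{eqn:params}
\frac{kd}{\gamma^2}\le a\le\frac{2n}{K},\qquad ka\le\frac n2,\qquad \frac{kd}{10}\le gs\le kd .
\end{equation}
Write $\R^d=\R\times\R^2\times\R^s$, and call the first coordinate the \emph{height}. Let $\bm\pi(x)=(x,x^2-\frac14)$. For a scale $r>0$, define
\[
\vec b_j=\big(1,\,r\bm\pi(j),\,\vec0\big)\quad(2\le j\le k),
\qquad
\iota_p(\vec y)=\big(1,\,r\bm\pi(2p+\tfrac12),\,r\vec y\big)\quad(p\in[g],\ \vec y\in\R^s).
\]
The $g$ flats $\iota_p(\R^s)$ are disjoint. A \emph{slab} is a set $\{\vec y\in\R^s:\alpha\le\ip{\vec u}{\vec y}\le\beta\}$. In particular, hyperplanes and the empty set are slabs.

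\begin{lemma}[Selection]\label{lem:select}
Let $Z\subset\R^d$ be a finite set containing $\vec0,\vec b_2,\ldots,\vec b_k$. There is a set $Z_0\subseteq Z$ that contains $\vec0$, contains no $\vec b_j$, misses every flat $\iota_p(\R^s)$, and has the following property. For all slabs $W_1,\ldots,W_g$, there are centers with $\vec c_1^0=\vec0$ such that each $\vec b_j$ lies in cell $j$, and the points of $Z$ in cell $1$ are exactly
\begin{equation}\label{eqn:cell}
Z_0\cup\bigcup_{p\in[g]}\big(Z\cap\iota_p(W_p)\big).
\end{equation}
\end{lemma}

\begin{proof}
We first describe the cells inside the hyperplane of height $1$, whose points we write as $(1,r\bm\xi,r\vec y)$.

\paragraph{Choice of $Z_0$:} For $2\le j\le k$ and $0<\theta<1/(4k)$, let $x_j=2\lfloor j/2\rfloor+\frac12$ and
\[
\ell_j(\bm\xi)=2j\xi_1-j^2-\xi_2+\theta(\xi_1-x_j),
\quad\text{so that}\quad
\ell_j(\bm\pi(x))=\tfrac14-(x-j)^2+\theta(x-x_j).
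\]
The last expression is positive at $x=j$, zero at $x=x_j$, and negative for $x\in[2,k]$ with $|x-j|\ge1$. Hence, at $\vec b_j$, the function $\ell_j$ is positive and all others are negative. On $\iota_p(\R^s)$, the functions $\ell_{2p},\ell_{2p+1}$ vanish and all others are negative.

A point $\bm\xi\ne\bm\pi(x_j)$ satisfies $\ell_j(\bm\xi)=0$ for at most one value of $\theta$. Since $Z$ is finite, we can fix $\theta$ so that, on the points of $Z$ of height $1$, each $\ell_j$ vanishes only where $\bm\xi=\bm\pi(x_j)$. Let $Z_0$ consist of the points of $Z$ of height less than $1$, together with those of height $1$ at which every $\ell_j$ is negative.

\paragraph{Encoding the slabs:} Let $W_p=\{\alpha_p\le\ip{\vec u_p}{\vec y}\le\beta_p\}$, and define
\[
f_{2p}=\ell_{2p}+\lambda\big(\alpha_p-\ip{\vec u_p}{\vec y}\big),
\qquad
f_{2p+1}=\ell_{2p+1}+\lambda\big(\ip{\vec u_p}{\vec y}-\beta_p\big).
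\]
If $k$ is even, also let $f_k=\ell_k+\lambda$. Take $\lambda>0$ so small that $f_j$ has the sign of $\ell_j$ at every point of $Z$ of height $1$ where $\ell_j\ne0$.

Consider a point of $Z\setminus Z_0$ of height $1$ at which all $f_j\le0$. Some $\ell_j$ vanishes there, so $\bm\xi=\bm\pi(x_j)$. If $k$ is even then $j\ne k$, since otherwise $f_k=\lambda>0$. The point therefore lies on some flat $\iota_p(\R^s)$, and $f_{2p},f_{2p+1}\le0$ says that $\vec y\in W_p$. Conversely, all $f_j\le0$ at each point of \eqref{eqn:cell} of height $1$.

Now subtract a sufficiently small positive constant from every $f_j$. Then $\max_jf_j$ is negative at the points of \eqref{eqn:cell} of height $1$, and positive at the other points of $Z$ of height $1$. At $\vec b_j$, only $f_j$ is positive.

\paragraph{Choice of centers:} We use the standard realization of a power diagram as a section of a Voronoi diagram (cf.\ \cite{Aur87}). Write $f_j=\ip{\vec m_j}{\vec x}+\kappa_j$ in the variable $\vec x=(r\bm\xi,r\vec y)$. For small $\tau>0$, let $\vec c_1^0=\vec0$ and
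\[
\vec c_j^0=\Big(1+\sqrt{1-2\tau\kappa_j-\tau^2\|\vec m_j\|^2},\ \tau\vec m_j\Big),\qquad 2\le j\le k.
\]
Expanding the squares gives
\[
\|(1,\vec x)-\vec c_1^0\|^2-\|(1,\vec x)-\vec c_j^0\|^2=2\tau f_j(\vec x),
\]
so the points of height $1$ are assigned as claimed. As $\tau\to0$, each $\vec c_j^0$ with $j\ge2$ tends to $(2,\vec0)$. For small $\tau$, a point of $Z$ of any other height is therefore in cell $1$ exactly when its height is less than $1$.
\end{proof}

A \emph{test set} is a data set of $n$ points consisting of
\begin{itemize}
\item exactly $a$ copies of $\vec0$,
\item at least $a$ copies of each $\vec b_j$, and
\item at most $n/2$ \emph{marked} points on the flats $\iota_p(\R^s)$,
\end{itemize}
where $r$ is so small that all nonzero points are within $n^{-2}$ of $\vec e_1=(1,\vec0)$. By \eqref{eqn:params}, any list of at most $n/2$ marked points can be completed to a test set.

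We apply Lemma~\ref{lem:select} with a set $Z$ that contains the data. The resulting centers are $K$-balanced. We say that the slabs \emph{select} the points in $\bigcup_p\iota_p(W_p)$, and we write $\hh$ for the height of the output $\ch_1$.

\begin{lemma}[Counting]\label{lem:count}
If the slabs select $t$ marked points of a test set, then every weakly $\gamma$-accurate output satisfies
\begin{equation}\label{eqn:height}
\Big|\hh-\frac{t}{a+t}\Big|\le2\gamma\sqrt{\frac{\max\{t,1\}}{a}} .
\end{equation}
In particular, let $t_0=\lceil64\gamma^2a\rceil\le65\gamma^2a$. Then $|\hh|\le2\gamma^2$ if $t=0$, and $\hh\ge16\gamma^2$ if $t_0\le t\le a$.
\end{lemma}

\begin{proof}
The first cluster has $a$ points of height $0$ and $t$ points of height $1$, so $\vec c_1$ has height $t/(a+t)$. A mean minimizes the sum of squared distances, and so
\[
n\phi\le\sum_{i\in C_1^0}\|\vec v_i\|^2+\sum_{i\notin C_1^0}\|\vec v_i-\vec e_1\|^2\le t+1 .
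\]
Thus $K\phi\le2(t+1)/a\le4\max\{t,1\}/a$, which proves \eqref{eqn:height}. The claim for $t=0$ follows from $a\ge\gamma^{-2}$. For $t_0\le t\le a$ we get $\hh\ge\sqrt{t/a}\,\big(\frac12\sqrt{t/a}-2\gamma\big)\ge8\gamma\cdot2\gamma$.
\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $J=\lfloor n/(2ga)\rfloor\ge n/(4ga)$. Take a test set whose marked points lie on moment curves:
\[
\iota_p(i,i^2,\ldots,i^s),\qquad p\in[g],\quad i\in[Ja].
\]
Let $S$ be a weak one-step coreset with $m$ points. Apply Lemma~\ref{lem:select} with $Z$ equal to the union of $S$ and the data.

If $S\cap Z_0$ were empty, then $\hh$ would always be $0$ or $1$. This violates \eqref{eqn:height} for a slab selecting $a$ marked points. We may therefore rescale the weights so that $S\cap Z_0$ has total weight $a$. Let $h_0$ be its weighted mean height. If the slabs select coreset points of total weight $\omega$, then $\hh=(ah_0+\omega)/(a+\omega)$, or equivalently
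\begin{equation}\label{eqn:weight}
\omega\,(1-\hh)=a\,(\hh-h_0).
\end{equation}
Taking all slabs empty shows that $|h_0|\le2\gamma/\sqrt a\le2\gamma^2$.

\paragraph{Each flat carries large weight:} Fix $p\in[g]$ and $l\in[J]$. Let $W_p=\{(l-1)a+1\le y_1\le la\}$, and let the other slabs be empty. This selects $a$ marked points, so $\hh\ge\frac12-2\gamma\ge0.43$. By \eqref{eqn:weight}, $\omega\ge a/2$. The $J$ choices of $W_p$ are disjoint. Hence $S\cap\iota_p(\R^s)$ has weight at least $Ja/2\ge n/(8g)$.

\paragraph{Selecting the heavy points:} Put $T=gs$. At least $g/2$ of the flats contain at most $2m/g$ points of $S$. In each such flat take the $s$ heaviest points of $S$, or all of them if there are fewer. Let $W_p$ be a hyperplane of $\R^s$ such that $\iota_p(W_p)$ contains these points. Let the remaining slabs be empty. The selected weight is
\begin{equation}\label{eqn:heavy}
\omega\ge\frac g2\cdot\frac{n}{8g}\cdot\min\Big\{1,\frac{sg}{2m}\Big\}=\min\Big\{\frac n{16},\frac{nT}{32m}\Big\}.
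\end{equation}
A hyperplane meets the moment curve in at most $s$ points, because a nonzero polynomial of degree at most $s$ has at most $s$ roots. So at most $T$ marked points are selected.

\paragraph{Comparing the two counts:} Let $x=\gamma\sqrt{T/a}$. By \eqref{eqn:params}, $T/a\le x\le\gamma^2$. For the slabs just chosen, \eqref{eqn:height} gives $\hh\le3x$. We also have $|h_0|\le2x$. Then \eqref{eqn:weight} yields
\[
\omega\le\frac{5xa}{1-3x}\le6xa=6\gamma\sqrt{Ta}.
\]
Since $6xa\le6\gamma^2a<n/16$, the minimum in \eqref{eqn:heavy} is its second term. Using \eqref{eqn:params} again,
\[
m\ge\frac{n}{192\gamma}\sqrt{\frac Ta}\ge\frac{n}{192\gamma}\sqrt{\frac{Kkd}{20n}}\ge\frac{\sqrt{Nn}}{1000}.\qedhere
\]
\end{proof}

The upper bound counts Voronoi clusters, as in \cite{IKI94}, and takes a union bound. This costs a factor $\log n$. The Kearns--Saul inequality recovers that factor when the sampling rate is polynomially small.

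\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $q=b/n$; we may assume $q<1$. Let $X_i\in\{0,1\}$ indicate that point $i$ is kept. By \eqref{eqn:ks} and the Chernoff method, for every $\vec f\in\R^n$ and $R>0$,
\begin{equation}\label{eqn:tail}
\Pr\Big(\Big|\sum_i(X_i-q)f_i\Big|>R\|\vec f\|\Big)\le2\exp\big(-R^2\log(e/q)/2\big).
\end{equation}
By Imported Theorem~\ref{imp:vc}, there are at most $(n+1)^{(d+1)(k-1)}$ possible clusters. Fix a $\frac12$-net of the unit sphere of $\R^d$ with at most $5^d$ elements. For each nonempty possible cluster $C$, with mean $\vec c_C$, consider the vectors $\vec f$ supported on $C$ and given there by $f_i=1$, or by $f_i=\ip{\vec u}{\vec v_i-\vec c_C}$ for some $\vec u$ in the net.

There are $n^{O(kd)}$ such vectors in total. Take $R^2=A_1kd\log n/\log(e/q)$ with $A_1$ a large constant. With probability at least $1-1/n$, the event in \eqref{eqn:tail} occurs for none of them. Assume this from now on.

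With $A=16A_1$, the hypothesis says that $R\le\frac\gamma4q\sqrt{n/K}$. Let $C$ be a possible cluster with $|C|\ge n/K$. Then
\[
\sum_{i\in C}X_i\ge q|C|-R\sqrt{|C|}\ge\frac{q|C|}2 .
\]
Since $\sum_{i\in C}(\vec v_i-\vec c_C)=\vec0$, the vectors from the net give
\[
\Big\|\sum_{i\in C}X_i(\vec v_i-\vec c_C)\Big\|\le2R\Big(\sum_{i\in C}\|\vec v_i-\vec c_C\|^2\Big)^{1/2}.
\]
Dividing, we find that the sample mean $\ch_C$ satisfies
\[
|C|\,\|\ch_C-\vec c_C\|^2\le\frac{16R^2}{q^2|C|}\sum_{i\in C}\|\vec v_i-\vec c_C\|^2\le\gamma^2\sum_{i\in C}\|\vec v_i-\vec c_C\|^2 .
\]
Summing over the clusters of any $K$-balanced $\vec c^0$ proves $\gamma$-accuracy.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
The lower bound is Theorem~\ref{thm:lower}. For the upper bound let $b=A_2\sqrt{Nn}\le A_2n^{3/4}$, with $A_2$ a large constant. If $b\ge n$, keep all the data. Otherwise,
\[
\log(en/b)\ge\max\big\{1,\tfrac14\log n-\log A_2\big\}\ge\frac{\log n}{8\log A_2}.
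\]
So Theorem~\ref{thm:upper} applies once $A_2^2\ge8A\log A_2$. The sample has at most $4b$ points with probability at least $3/4$, and hence some outcome is a coreset of at most that size.
\end{proof}

\section{General sketches}

A coreset must answer with a weighted mean. We now allow any encoding of the data and any way of answering.

\subsection{Computational model}

In this section the data lies in the grid $\{0,\ldots,2^B-1\}^d$. An encoder reads all the data and produces a sketch. A decoder receives the sketch and the centers $\vec c^0$, and outputs $\ch$. Neither is limited in running time, and the size of the sketch is its worst-case length.

In a \emph{for-each} sketch, the encoder and decoder may share randomness, and the sketch may be a quantum state (with no prior entanglement). For every data set and every $K$-balanced $\vec c^0$, the output must meet the guarantee with probability at least $2/3$. A \emph{for-all} sketch is a bit string from which a deterministic decoder meets the guarantee for every $K$-balanced $\vec c^0$.

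\subsection{Algorithm and main results}

\begin{theorem}\label{thm:each}
Suppose Assumption~\ref{asm} holds and $B\ge10\log_2n$. Every weakly $\gamma$-accurate for-each sketch has $\Omega(KdB/\gamma^2)$ bits or qubits.
\end{theorem}

For all centers, we use the metric median of \cite{NY83,HS16}, which \cite{CRS25} applies to reduce the failure probability. Analyzing a median of means through VC dimension is also a known idea; see \cite{Dep20}.

\begin{alg}[Median of uniform batches]\label{alg:median}
Store $m$ independent batches, each consisting of $b=\lceil144K/\gamma^2\rceil$ independent uniform samples. Given $\vec c^0$, do the following for each $j\in[k]$.
\begin{enumerate}
\item From each batch, estimate $\vec c_j$ by the mean of its points in cell $j$, or by $\vec c_j^0$ if there are none.
\item For each estimate, find the smallest ball centered at it that contains more than $m/2$ of the estimates.
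\item Output as $\ch_j$ an estimate whose ball has the smallest radius.
\end{enumerate}
\end{alg}

\begin{theorem}\label{thm:all}
(i) For a suitable $m=O(kd\log(K/\gamma))$, with probability at least $9/10$, Algorithm~\ref{alg:median} is $\gamma$-accurate for all $K$-balanced centers simultaneously. It stores $O(N\log(K/\gamma))$ points.

(ii) Suppose Assumption~\ref{asm} holds and $B\ge10\log_2n$. Every weakly $\gamma$-accurate for-all sketch has $\Omega(NdB)$ bits.
\end{theorem}

\subsection{Proofs}

We first check that test sets fit in the grid. Let $M=2^{\lfloor B/2\rfloor}$. Every marked point below has the form $\iota_p(\vec y)$ with $\vec y\in\{0,\ldots,n^2M\}^s$, so we may take $r=1/(n^4dM)$. After multiplication by $4/r$, all coordinates are nonnegative integers of size at most $4n^4dM<n^5M\le2^B$. Definition~\ref{def:acc} is invariant under scaling, so we keep the coordinates of Section~\ref{sec:core}.

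In each lower bound, $Z$ is the union of the finitely many test sets under consideration. The centers given by Lemma~\ref{lem:select} then depend only on the slabs, and not on which test set was encoded.

\begin{proof}[Proof of Theorem~\ref{thm:each}]
Let $L=\lfloor n/(2t_0)\rfloor=\Omega(K/\gamma^2)$. For $\vec z=(\vec z_1,\ldots,\vec z_L)$ with $\vec z_i\in\{0,\ldots,M-1\}^s$, form the test set whose marked points are $t_0$ copies of $\iota_1(\vec z_i+iM\vec1)$ for each $i\in[L]$. Here $\vec 1$ is the all-ones vector.

For $i\in[L]$, $l\in[s]$ and $0\le\vartheta<M$, take
\[
W_1=\{iM+\vartheta\le y_l\le iM+M-1\}
\]
and let the other slabs be empty. This selects $t_0$ marked points if $z_{il}\ge\vartheta$, and none otherwise. By Lemma~\ref{lem:count}, the decoder decides which is the case with probability at least $2/3$. It can therefore predict any bit of $z_{il}$ from the more significant bits.

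We finish with the entropy argument for serial encodings \cite{Nay99}. Let $\vec z$ be uniformly random, and list its bits as $\zeta_1,\zeta_2,\ldots$, with the most significant bit of each entry first. Let $Q$ be the sketch, $Y$ the shared randomness, and $H$ the binary entropy function. Since $\vec z$ is classical, the number of qubits of $Q$ is at least
\[
I(\vec z;Q\mid Y)=\sum_\nu I(\zeta_\nu;Q\mid Y,\zeta_1,\ldots,\zeta_{\nu-1})\ge\big(1-H(1/3)\big)\,Ls\log_2M .
\]
The equality is the chain rule. The inequality follows from data processing and Fano's inequality, applied to each term. The right side is $\Omega(KdB/\gamma^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}(i)]
Let $C$ be a possible cluster with $|C|\ge n/K$, mean $\vec c_C$, and variance $\sigma_C^2=|C|^{-1}\sum_{i\in C}\|\vec v_i-\vec c_C\|^2$. Call a batch \emph{good} for $C$ if it meets $C$ and the mean of its points in $C$ is within $\rho=\gamma\sigma_C/3$ of $\vec c_C$.

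\paragraph{One batch:} By a Chernoff bound, a batch has at least $72/\gamma^2$ points in $C$ with probability at least $7/8$. Conditioned on having $\nu\ge1$ such points, their mean has expected squared error $\sigma_C^2/\nu$. By Markov's inequality, a batch is good with probability at least $3/4$.

\paragraph{All clusters at once:} A possible cluster and a closed ball define a subset of $[n]^b$: the batches that meet the cluster and whose mean over it lies in the ball. Suppose these subsets shatter $D\ge d+1$ batches. The batches involve at most $Db$ points, so possible clusters meet them in at most $(eDb/(d+1))^{(d+1)(k-1)}$ patterns. Each pattern fixes the means, and balls cut these in at most $(eD/(d+1))^{d+1}$ ways.

It follows that $x=D/((d+1)k)$ satisfies $2^x\le exkb$. The VC dimension is thus $O(kd\log(K/\gamma))$. Apply Imported Theorem~\ref{imp:sample} with $\eta=1/8$. With probability at least $9/10$, every possible cluster of size at least $n/K$ has at least $5m/8$ good batches.

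\paragraph{The median:} The ball around a good estimate has radius at most $2\rho$, and hence so does the ball around the output. The latter ball contains a good estimate. The output is therefore within $3\rho=\gamma\sigma_C$ of $\vec c_C$. Squaring, multiplying by $|C|/n$ and summing over the clusters proves $\gamma$-accuracy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}(ii)]
Split $\R^s=\R^{s_1}\times\R^{s_2}$ with $s_1=\lfloor s/2\rfloor\ge1$. The first factor will hold an address and the second a message. Put
\[
T=\lceil gs_1/2\rceil,\qquad t=\lceil t_0/T\rceil,\qquad L=\lfloor n/(2gt)\rfloor .
\]
By \eqref{eqn:params}, $t_0\le tT\le66\gamma^2a\le a$. Consequently $2gts_1\le4a\le n$, so $L\ge s_1$. Also $gL\ge n/(4t)=\Omega(KT/\gamma^2)=\Omega(N)$.

\paragraph{The test sets:} Choose a prime $P\in(n,2n]$. Following a construction of Erd\H{o}s (see \cite{Rot51}), let $\bm\mu_i=(i,i^2,\ldots,i^{s_1})\bmod P$ for $i\in[L]$. Any set of at most $s_1+1$ of these points is affinely independent over $\R$, since the corresponding Vandermonde determinant is nonzero modulo $P$.

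Let $\vec z=(\vec z_{p,i})$ be a word with positions $(p,i)\in[g]\times[L]$ and letters in $\{0,\ldots,M-1\}^{s_2}$. Its test set has $t$ marked copies of each point $\iota_p(\bm\mu_i,\vec z_{p,i})$.

\paragraph{Distant words have different sketches:} Suppose $\vec z$ and $\vec z'$ differ in at least $gL/2$ positions, of which $D_p$ have first index $p$. Then
\[
\sum_p\min\{D_p,s_1\}\ge\frac{s_1}{L}\sum_pD_p\ge\frac{gs_1}2 .
\]
So there are sets $I_p\subseteq[L]$ with $|I_p|\le s_1$ and $\sum_p|I_p|=T$, such that $\vec z_{p,i}\ne\vec z'_{p,i}$ for all $i\in I_p$.

Fix $p$, and choose $\vec u\in\R^{s_2}$ with $\ip{\vec u}{\vec z_{p,i}-\vec z'_{p,i}}\ne0$ for all $i\in I_p$. Consider the affine functions $F$ on $\R^{s_1}$ that satisfy $F(\bm\mu_i)=\ip{\vec u}{\vec z_{p,i}}$ for $i\in I_p$. By affine independence, they form a nonempty affine space on which $F\mapsto F(\bm\mu_i)$ is nonconstant for each $i\notin I_p$. We can thus choose such an $F$ with
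\[
F(\bm\mu_i)\notin\big\{\ip{\vec u}{\vec z_{p,i}},\ip{\vec u}{\vec z'_{p,i}}\big\}\qquad\text{for all }i\notin I_p.
\]
Let $W_p=\{(\bm\mu,\vec w):\ip{\vec u}{\vec w}=F(\bm\mu)\}$. These slabs select exactly $tT$ marked points for $\vec z$, and none for $\vec z'$. By Lemma~\ref{lem:count}, no output is weakly accurate for both test sets, so their sketches differ.

\paragraph{Counting sketches:} There are $M^{s_2gL}$ words. At most $2^{gL}M^{s_2gL/2}$ of them differ from a given word in fewer than $gL/2$ positions. Hence there are at least $(M^{s_2/2}/2)^{gL}$ distinct sketches, and the logarithm of this number is $\Omega(NdB)$.
\end{proof}

\section{Outlook}

In the parameter range studied here, a worst-case summary for one $k$-means step gains at most logarithmic factors over uniform sampling. The way the sample is used matters much more. For fixed $k,d,K,\gamma$, serving all balanced centers by weighted means takes $\Theta(\sqrt n)$ points, while medians of means need only a constant number.

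Our hard centers have $\LL(\vec c^0)$ much larger than $\phi$, and they place data very close to cell boundaries. By Theorem~\ref{thm:scales}(i), the first feature is unavoidable in any coreset lower bound that grows with $n$. We do not know the optimal sizes when nearly tied points may be assigned to either center. The exact coreset size for $d\le4$, for $k=2$, or for $K<4k$ is also left open.

Finally, our results concern the size of a summary. They do not limit the query time of a data structure that keeps all the points and chooses which to read after seeing the centers.

\appendix

\section{Useful facts}\label{sec:facts}

\begin{imptheorem}[Kearns--Saul inequality; proved in \cite{BK13}]
If $X$ is a Bernoulli random variable with mean $q\in(0,1)$, then for all real $\lambda$,
\[
\EE\,e^{\lambda(X-q)}\le\exp\Big(\frac{\lambda^2}{4}\cdot\frac{1-2q}{\log((1-q)/q)}\Big).
\]
At $q=1/2$, the last fraction is read as $1/2$.
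\end{imptheorem}

That fraction is the logarithmic mean of $q$ and $1-q$. It is at most their arithmetic mean $1/2$. It is also at most the logarithmic mean of $q$ and $1$, and hence at most $1/\log(1/q)$. Together these bound it by $2/\log(e/q)$, so
\begin{equation}\label{eqn:ks}
\EE\,e^{\lambda(X-q)}\le\exp\Big(\frac{\lambda^2}{2\log(e/q)}\Big).
\end{equation}

\begin{imptheorem}[VC bounds; see \cite{BEHW89}]\label{imp:vc}
Halfspaces in $\R^d$ have VC dimension $d+1$, and so do balls. Intersections of $k\ge2$ halfspaces have VC dimension $O(kd\log k)$. A family of VC dimension $D$ cuts at most $(m+1)^D$ subsets out of $m$ points, and at most $(em/D)^D$ if $m\ge D$.
\end{imptheorem}

\begin{imptheorem}[Uniform convergence \cite{LLS01}]\label{imp:sample}
Fix $\eta\in(0,1)$, a distribution on a finite set, and a family of subsets of VC dimension at most $D\ge1$. A sample of $O(D/\eta^2)$ independent draws suffices for the following to hold with probability at least $9/10$: the empirical frequency of every set in the family is within $\eta$ of its probability.
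\end{imptheorem}

\begin{imptheorem}[Total sensitivity \cite{LS10}]\label{imp:sens}
For every data set there are $\sigma_1,\ldots,\sigma_n>0$ with $\Sigma=\sum_i\sigma_i=O(k)$, such that $\min_j\|\vec v_i-\vec c_j^0\|^2\le\sigma_i\,n\LL(\vec c^0)$ for all $i$ and all $\vec c^0$.
\end{imptheorem}

\section{Bounds for other error scales}\label{sec:scales}

\begin{theorem}\label{thm:scales}
(i) Replace $\phi$ by $\LL(\vec c^0)$ in Definition~\ref{def:acc}. Then every data set has a one-step coreset of $O(K^3kd\log k/\gamma^2)$ points.

(ii) Replace $\phi$ by $\LL(\vec c)$, and suppose Assumption~\ref{asm} holds. Then, for some data set, every weak one-step coreset has at least $\lfloor n/2\rfloor$ points. If $B\ge10\log_2n$, every weakly accurate for-each sketch has $\Omega(ndB)$ bits or qubits.
\end{theorem}

Part (i) is an application of sensitivity sampling \cite{LS10}. We have not optimized its dependence on $K$.

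\begin{proof}[Proof of (i)]
Let $q_i=\frac12(1/n+\sigma_i/\Sigma)$, so that $nq_i\ge\max\{\frac12,\sqrt{n\sigma_i/\Sigma}\}$. Consider the subsets of $[n]$ cut out by at most $k$ halfspaces from the lifted points $(\vec v_i,q_i)\in\R^{d+1}$. By Imported Theorems~\ref{imp:vc} and~\ref{imp:sample}, some sample of $O(kd\log k/\eta^2)$ indices estimates the $q$-probability of all these sets within $\eta$. Give each draw $i$ weight $1/q_i$, and write $\widehat\EE$ for the average over the sample.

Fix $K$-balanced centers, an index $j$ and a unit vector $\vec u$, and write $\LL=\LL(\vec c^0)$. Define functions that vanish outside $C_j^0$ and are given on $C_j^0$ by
\[
F(i)=\frac{\ip{\vec u}{\vec v_i-\vec c_j}}{nq_i},\qquad G(i)=\frac1{nq_i}.
\]
Under $q$, their means are $0$ and $|C_j^0|/n\ge1/K$. For $i\in C_j^0$, Imported Theorem~\ref{imp:sens} and Jensen's inequality give
\[
\|\vec v_i-\vec c_j\|\le\|\vec v_i-\vec c_j^0\|+\|\vec c_j^0-\vec c_j\|\le\sqrt{\sigma_in\LL}+\sqrt{K\LL}.
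\]
So $|F|\le\sqrt{\Sigma\LL}+2\sqrt{K\LL}=O(\sqrt{K\LL})$, and $0\le G\le2$.

For $\vartheta>0$, the sets $\{F>\vartheta\}$, $\{-F>\vartheta\}$ and $\{G>\vartheta\}$ belong to the family above. Integrating over $\vartheta$ gives $|\widehat\EE F|=O(\eta\sqrt{K\LL})$ and $\widehat\EE G\ge1/K-2\eta$. Take $\eta$ to be a small constant times $\gamma K^{-3/2}$. Then
\[
\ip{\vec u}{\ch_j-\vec c_j}=\widehat\EE F/\widehat\EE G\le\gamma\sqrt\LL .
\]
This holds for all $\vec u$ and $j$, which proves the claim.
\end{proof}

\begin{proof}[Proof of (ii)]
Suppose the slabs select $t\in\{0,1\}$ marked points of a test set. Then $\|\vec c_1\|^2\le(1+n^{-4})/(a+1)^2$, and every nonzero data point is within $2n^{-2}$ of $\vec c_2$. Hence
\[
K\LL(\vec c)\le\frac{Ka}{n}\cdot\frac{1+n^{-4}}{(a+1)^2}+\frac{4K}{n^4}\le\frac4{(a+1)^2}.
\]
The true height is $t/(a+1)$, and the permitted error is at most $2\gamma/(a+1)$. So a weakly accurate output determines $t$. The proof of Theorem~\ref{thm:each} now applies with $t_0$ replaced by $1$ and $L=\lfloor n/2\rfloor$, and gives the bound on sketches.

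For coresets, fix one of the test sets from that argument, and include the coreset $S$ in $Z$. For each $i\in[L]$, the slab $W_1=\{iM\le y_1\le iM+M-1\}$, with the other slabs empty, selects one marked point. The output $\ch_1$ must then differ from its value when all slabs are empty. By \eqref{eqn:cell}, $S$ meets $\iota_1(W_1)$. These $L$ slabs are disjoint, so $|S|\ge L$.
\end{proof}

\end{document}
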